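# Cap-and-Concatenation Lifts: Optimal Polyhedral Approximation of the Exponential Cone, and a Barrier for the Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order cone constraint can be replaced, to accuracy $\varepsilon$, by $O(\log(1/\varepsilon))$ linear inequalities in auxiliary variables. We determine which of the other standard cones of convex optimization share this property. We build linear programs in which, as in the approximation of $x^2$ by Maximum-and-Concatenation Networks, every layer has bounded size and reduces the error by a constant factor. We prove that *the exponential cone and all power cones need exactly $\Theta(\log(1/\varepsilon))$ inequalities*. The same holds for every positively curved convex body described by elementary functions, and a polylogarithmic size suffices when the boundary is only analytic. We then show that *no such approximation exists for the $3\times3$ semidefinite cone*. For each fixed order $k\ge3$, the size needed is polynomial in $1/\varepsilon$, with an exponent between $\max\{(k-2)/4,(k-4)/2\}$ and $(k-2)/2$.

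## 1 Introduction

Much of convex optimization is carried out in the conic form
$$
\min_w\ c^\top w\quad\text{subject to}\quad Aw+b\in\mathcal C, \tag{1}
$$
where $\mathcal C$ is a product of orthants, Lorentz (second-order) cones, exponential cones, power cones and semidefinite cones. Replacing (1) by a linear program is useful, for instance when some variables are integer. Ben-Tal and Nemirovski (2001) showed that this is cheap for the Lorentz cone: up to error $\varepsilon$, it is a projection of a polyhedron with $O(\log(1/\varepsilon))$ inequalities, and this order is optimal. We call an approximation *fast* if its size is polylogarithmic in $1/\varepsilon$.

For the remaining cones, the results known to us leave three questions open.

- **The exponential cone.** The construction for the Lorentz cone uses reflection symmetries, which the exponential curve lacks. One can first approximate by second-order cones (Fawzi et al., 2019; Ye and Xie, 2021). The best bound we know from this route is $O(\log^{3/2}(1/\varepsilon))$, even on a fixed interval, against a lower bound of $\Omega(\log(1/\varepsilon))$.
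- **The semidefinite cone.** The lower bounds of Braun et al. (2015) and Fawzi (2021) concern growing matrix order. They do not decide whether a cone of fixed order has a fast approximation. The $3\times3$ cone has no exact second-order representation (Fawzi, 2019), but that theorem does not address approximation.
- **General convex bodies.** Smooth, positively curved semialgebraic bodies reduce to Lorentz cones (Scheiderer, 2025). Bodies with transcendental boundaries admit no such exact reduction.

Our starting point is the Maximum-and-Concatenation Network (MCN) of Xie et al. (2020), which was proposed for the study of local minima and generalization. An MCN layer concatenates a maximum unit with a linear channel. In its approximation of $x^2$, the maximum unit handles one scale and the linear channel accumulates the contributions of all scales. We use a similar sum over scales for the gap between a convex function and its tangent planes, and call the result a **C**ap-and-**C**oncatenation **L**ift (CCL). Our contributions are the following.

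- We show that a CCL layer of bounded size gains a fixed number of digits, without any reflection symmetry (Theorem 1). This gives the optimal size $\Theta(\log(1/\varepsilon))$ for the exponential and power cones (Theorem 2 and Corollary 2.1).
- We obtain fast approximations of all analytic, positively curved convex bodies, with optimal size when the boundary is elementary (Theorem 3).
- We prove that the semidefinite cone has no fast approximation for any order $k\ge3$, and we locate the exponent of $1/\varepsilon$ within an additive $1$ (Theorem 4). This part uses a separate, information-theoretic argument.

## 2 Model and Setting

### 2.1 Cap-and-Concatenation Lifts

A *kernel* is a real function $M(x,y)$ on a product set. Its *rank* is the least $r$ such that $M=\sum_{i=1}^r f_i(x)g_i(y)$. Its *nonnegative rank* is the least such $r$ with all $f_i,g_i\ge0$. Following Yannakakis (1991), we obtain a linear program for a convex function $\psi$ from a nonnegative factorization of its slack kernel
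$$
S_\psi(x,y)=\psi(x)-\psi(y)-\nabla\psi(y)\cdot(x-y).
$$

Consider first $\psi(x)=x^2$ on $[0,1]$. Up to affine changes of variable, the maximum units that motivate MCN are the folds $x_{j+1}=\max\{a_j,-a_j\}$, where $a_j=x_j-2^{-j-1}$. Apply the same folds to $y$, with $b_j=y_j-2^{-j-1}$. Then
$$
(x_j-y_j)^2-(x_{j+1}-y_{j+1})^2=4(a_j)_+(b_j)_-+4(a_j)_-(b_j)_+ .
$$
Each layer therefore supplies two nonnegative terms. Concatenating $l$ layers factorizes $(x-y)^2$ up to error $4^{-l}$.

This identity relies on the symmetry of the parabola. Our construction also telescopes, but has a translation and a cap in place of each fold.

**Condition 1.** Let $\|\cdot\|$ be the maximum norm, $X\subset\mathbb R^d$ and $h_0>0$. The function $S(x,y)$ is defined for $x\in X$ and $\|y-x\|\le2h_0$, and for some $0<\mu\le\Lambda$ it satisfies
$$
\mu\|x-y\|^2\le S(x,y)\le\Lambda\|x-y\|^2 .
$$

Let $B$ be the least positive integer with $B^2\ge1+8\Lambda/\mu$, and set
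$$
q=2B+1,\qquad h_j=h_0B^{-j},\qquad i_j(x)=\lfloor x/h_j\rfloor\in\mathbb Z^d .
$$
Call $(x,y)\in X\times X$ *$j$-close* if $i_j(y)-i_j(x)\equiv\delta\pmod q$ for some $\delta\in\{-1,0,1\}^d$. In that case put
$$
y^{(j)}=h_j\big(i_j(x)+\delta\big)+h_j\{y/h_j\}, \tag{2}
$$
where braces denote fractional parts. This is a translate of $y$ by an element of $qh_j\mathbb Z^d$, and $\|x-y^{(j)}\|<2h_j$. The *capped kernels* are
$$
D_j(x,y)=\begin{cases}S(x,y^{(j)})&\text{if }(x,y)\text{ is }j\text{-close},\\ \mu h_j^2/2&\text{otherwise}.\end{cases}
$$
An $l$-layer CCL is the concatenation of nonnegative factorizations of the differences in
$$
D_0=\sum_{j=0}^{l-1}(D_j-D_{j+1})+D_l . \tag{3}
$$
If $X\subset[0,h_0)^d$, then $D_0=S$ on $X\times X$.

### 2.2 Setting

Distances are measured in the maximum norm, and $\square$ is its unit ball. For symmetric matrices this norm is taken entrywise. Logarithms are natural. The constants $c,C>0$ may depend on the set being approximated, but not on $\varepsilon$, which is assumed small.

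A *lift of size $r$* describes a set as an affine image of a polyhedron defined by $r$ linear inequalities and any number of linear equations. Sizes add under intersections and Minkowski sums. Taking the convex or conic hull of a union of polytopes costs one further inequality per polytope (Balas, 1998).

For a compact convex set $K$, let $\mathrm{xc}_\varepsilon(K)$ be the least size of a lift of a set within Hausdorff distance $\varepsilon$ of $K$. For a closed convex cone $\mathcal C$, put $\mathrm{xc}_\varepsilon(\mathcal C)=\mathrm{xc}_\varepsilon(\mathcal C\cap\square)$. We will use the implication
$$
z\in\square,\quad \operatorname{dist}(z,\mathcal C)\le\eta\quad\Longrightarrow\quad\operatorname{dist}(z,\mathcal C\cap\square)\le2\eta , \tag{4}
$$
which follows by dividing a nearest point of $\mathcal C$ by $1+\eta$.

The cones of interest are the cone $\mathbb S^k_+$ of positive semidefinite $k\times k$ matrices and
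$$
\mathcal C_{\exp}=\operatorname{cl}\{z\in\mathbb R^3: z_2>0,\ z_3\ge z_2e^{z_1/z_2}\},
$$
$$
\mathcal C_\alpha=\{z\in\mathbb R^3: z_1,z_2\ge0,\ z_1^\alpha z_2^{1-\alpha}\ge|z_3|\},\qquad 0<\alpha<1 .
$$
From Ben-Tal and Nemirovski (2001) we use that $\mathrm{xc}_\varepsilon(\mathcal C)=O(\log(1/\varepsilon))$ for every fixed Lorentz cone $\mathcal C$.

## 3 Main Results

Complete proofs are given in Appendix A.

### 3.1 Effects of Depth

**Theorem 1 (Cost of a Layer).** *Assume Condition 1 and let $l\ge2$.*

1. *Suppose that all functions $y\mapsto S(x,y)$ are restrictions of members of one finite-dimensional, translation-invariant space of functions on $\mathbb R^d$. Then $D_0$ is uniformly within $C2^{-l}$ of a kernel of nonnegative rank at most $Cl$.*
2. *Suppose instead that each $y\mapsto S(x,y)$ extends holomorphically to the polydisc of radius $r_0$ about $x$, with modulus at most $A$. If $h_0$ is below a threshold depending only on $d,\mu,\Lambda,r_0,A$, then the same holds with nonnegative rank at most $Cl\log l$ for $d=1$, and at most $Cl^d$ for $d\ge2$.*

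*The constant $C$ depends neither on $l$ nor on $X$.*

Part 1 applies to the slack kernels of *exponential polynomials*. These are real parts of finite sums $\sum_i p_i(x)e^{\lambda_i\cdot x}$, with complex polynomials $p_i$ and $\lambda_i\in\mathbb C^d$.

### 3.2 Approximation Ability

**Theorem 2 (Exponential Cone).** $\mathrm{xc}_\varepsilon(\mathcal C_{\exp})=\Theta(\log(1/\varepsilon))$.

*Proof Sketch.* It suffices to approximate $e^x$ on an interval of length $O(\log(1/\varepsilon))$. Treating its unit subintervals separately would cost $\log^2(1/\varepsilon)$. Since Theorem 1 is uniform in $X$, all subintervals share one CCL, and each needs only a bounded number of additional terms. ∎

**Corollary 2.1 (Conic Programs).** *Let $W$ be a polytope and $\mathcal C$ a finite product of Lorentz and exponential cones. Suppose that $Aw_0+b\in\operatorname{int}\mathcal C$ for some $w_0\in W$. Then every affine image $K$ of $\{w\in W:Aw+b\in\mathcal C\}$ satisfies $\mathrm{xc}_\varepsilon(K)=O(\log(1/\varepsilon))$. Moreover, $\mathrm{xc}_\varepsilon(\mathcal C_\alpha)=\Theta(\log(1/\varepsilon))$ for every real $\alpha\in(0,1)$.*

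The construction also handles sets for which no conic description is given.

**Condition 2.** A function $\psi$ is *elementary* near $x_0\in\mathbb R^d$ if the following holds. There are exponential polynomials $G=(G_1,\dots,G_\nu)$ in $(x,z)\in\mathbb R^{d+\nu}$ and a zero $(x_0,z_0)$ of $G$ at which $\partial_zG$ is invertible, and $\psi(x)$ is the first coordinate of the local solution $z(x)$ of $G=0$.

This covers all finite expressions in arithmetic operations, exponentials, logarithms, real powers, trigonometric functions and their inverses, at points where each operation is nonsingular.

**Theorem 3 (Curved Bodies).** *Let $K\subset\mathbb R^{d+1}$ be a convex body whose boundary is real-analytic and has positive Gaussian curvature everywhere. Put $n=\log(1/\varepsilon)$. Then*
$$
cn\le\mathrm{xc}_\varepsilon(K)\le\begin{cases}Cn\log n,&d=1,\\ Cn^d,&d\ge2.\end{cases}
$$
*If the boundary is locally, in suitable affine coordinates, the graph of an elementary function, then $\mathrm{xc}_\varepsilon(K)=\Theta(n)$.*

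### 3.3 No Fast Approximation of the Semidefinite Cone

The cone $\mathbb S^2_+$ is linearly isomorphic to a Lorentz cone. From order three on, the behavior changes.

**Theorem 4 (Semidefinite Cone).** *For every fixed $k\ge3$,*
$$
c\,\big(\varepsilon\log(1/\varepsilon)\big)^{-\max\{(k-2)/4,\ (k-4)/2\}}\ \le\ \mathrm{xc}_\varepsilon(\mathbb S^k_+)\ \le\ C\,\varepsilon^{-(k-2)/2}\log(1/\varepsilon).
$$

*Proof Sketch.* A lift gives a nonnegative factorization of $(y-a\cdot x-b)^2+O(\varepsilon)$, where $(x,y)$ is a point and $(a,b)$ a hyperplane in $\mathbb R^{k-1}$. Draw a pair at vertical distance $\Delta$, slightly larger than $\sqrt\varepsilon$. Then draw one term of the factorization with probability proportional to its value. A Fourier estimate shows that this term reveals about $\log(1/\Delta)$ units of information for each of the $k-2$ coordinates. The total information is bounded in terms of the number of terms. ∎

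**Remark 1.** The constants in the lower bound are explicit in $k$; see (9). At accuracy $\varepsilon=k^{-7}$ they give $\mathrm{xc}_\varepsilon(\mathbb S^k_+)\ge k^{(1/2-o(1))k}$, which is superexponential in the order.

### 3.4 Discussions

The zero set of the slack kernel explains the contrast between these results. Under Condition 1 it is the diagonal, and translations identify all its local pieces. A layer of bounded size can then serve a whole scale. For $\mathbb S^3_+$ the zero set is the incidence relation between points and lines. The bilinear term $ax$ in that relation forces the number of terms to grow polynomially.

Two quantitative gaps remain. Theorem 4 does not give the exact exponent, which for $k=3$ lies between $1/4$ and $1/2$. The bounds in Theorem 3 also differ for analytic bodies that are not elementary. Our constants are large, and we make no claim about numerical performance.

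## 4 Conclusion

Decomposing slack kernels scale by scale gives linear programs of optimal order for the exponential cone, the power cones and elementary curved bodies. Together with the semidefinite lower bound, this classifies the cones in (1). All of them have approximations of size $O(\log(1/\varepsilon))$, except the semidefinite cones of order at least three, which require a power of $1/\varepsilon$.

## A Appendix

### A.1 Proof of Theorem 1

We begin with three claims on factorizations. Nonnegative rank is subadditive under sums. Extending factors by zero shows that it is also subadditive under partitions of the domain into rectangles, that is, product sets.

**Claim 1.** *A bounded set that spans a space of dimension $\rho$ contains a basis in which each of its elements has coefficients in $[-2,2]$.*

*Proof.* Choose $\rho$ elements whose determinant has modulus at least half the supremum, and apply Cramer's rule. ∎

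The *weight* of an expression $T=\sum_i\alpha_i(x)\beta_i(y)$ is $\sum_i\sup|\alpha_i|\sup|\beta_i|$.

**Claim 2.** *If $T$ has $s$ terms and weight at most $w$, then $w+T$ has nonnegative rank at most $2s+1$.*

*Proof.* With $A_i=\sup|\alpha_i|$ and $B_i=\sup|\beta_i|$,
$$
w+T=\Big(w-\sum_iA_iB_i\Big)+\frac12\sum_i\big[(A_i+\alpha_i)(B_i+\beta_i)+(A_i-\alpha_i)(B_i-\beta_i)\big].\qquad∎
$$

**Claim 3.** *If $M$ has rank at most $\rho$ and $1\le M\le\kappa$, then its nonnegative rank is bounded in terms of $\rho$ and $\kappa$.*

*Proof.* Claim 1, applied to the columns, gives $M(x,y)=\sum_iM(x,y_i)\beta_i(y)$ with at most $\rho$ terms and $|\beta_i|\le2$. Group the points $x$ by the cell of a grid of mesh $1/(2\rho)$ that contains $(M(x,y_i))_i$. The number of groups is bounded in terms of $\rho$ and $\kappa$. On a group with representative $x_0$,
$$
M(x,y)=\big(M(x_0,y)-1\big)+\Big(1+\sum_i\big(M(x,y_i)-M(x_0,y_i)\big)\beta_i(y)\Big).
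$$
The first summand is a nonnegative function of $y$. The sum over $i$ has weight at most $1$, so Claim 2 applies to the second. ∎

Now fix $j$, and write $N_j=D_j-D_{j+1}$ and $h=h_{j+1}$. Partition $X\times X$ into at most $q^{4d}$ rectangles by fixing the residues modulo $q$ of $i_j(x)$, $i_{j+1}(x)$, $i_j(y)$ and $i_{j+1}(y)$. On each rectangle, closeness at both levels and the corresponding vectors $\delta$ are constant.

**Claim 4.** *On each rectangle, either $N_j\equiv0$ or $\mu h^2/2\le N_j\le4\Lambda B^2h^2$. The first case occurs exactly when the pairs are close at both levels.*

*Proof.* Suppose the pairs are $j$-close, and put $e=i_{j+1}(y^{(j)})-i_{j+1}(x)$. Then $\|e\|\le2B-1$. Since $y^{(j)}-y\in qh_j\mathbb Z^d$, we also have $e\equiv i_{j+1}(y)-i_{j+1}(x)\pmod q$. As $q>2B$, the pair is $(j+1)$-close exactly when $\|e\|\le1$.

If $\|e\|\le1$, then $y^{(j+1)}=y^{(j)}$ and $N_j=0$. Otherwise $\|x-y^{(j)}\|\ge h$, so $N_j\ge\mu h^2-\mu h^2/2$.

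If the pairs are not $j$-close, then $N_j\ge\mu B^2h^2/2-4\Lambda h^2\ge\mu h^2/2$ by the choice of $B$. In all cases $N_j\le D_j\le4\Lambda B^2h^2$. ∎

By (2), on a rectangle where $N_j$ is not constant it has the form
$$
N_j=\text{const}\pm S\big(x,\,c(x)+v(y)\big),\qquad\|c(x)-x\|\le2h_j,\quad\|v(y)\|\le h_j . \tag{5}
$$

**Part 1.** Let the translation-invariant space have dimension $\rho$. Expanding $v\mapsto S(x,c(x)+v)$ in a basis of that space shows that (5) has rank at most $\rho+1$. By Claims 3 and 4, the nonnegative rank of $N_j$ is bounded independently of $j$ and $X$. Since $0\le D_l\le4\Lambda h_l^2$, the result follows from (3).

**Part 2.** Assume $4dh_0\le r_0$, and expand (5) as a power series in $v$. By Cauchy's estimates, the terms of degree $p$ have total weight at most $A\kappa_j^p$, where
$$
\kappa_j=2dh_j/r_0\le2^{-j-1}.
$$
Let $T$ be the part of (5) of degree at least three. Its weight is at most $2A\kappa_j^3$. Because $h_j^3\le h_0B^2h^2$, this is at most $w:=\mu h^2/8$ for all $j$ once $h_0$ is small. Write
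$$
N_j=(N_j-T-w)+(w+T).
$$

The first summand has rank at most $\binom{d+2}{2}$ and takes values in $[2w,4\Lambda B^2h^2]$. By Claim 3, its nonnegative rank is bounded.

In the second summand, truncate $T$ at degree $p_j=2+\lceil2l/(j+1)\rceil$. The error is at most $2A4^{-l}$. By Claim 2, the truncated summand has nonnegative rank at most $2(p_j+1)^d+1$.

Summing over the rectangles and over $j<l$ gives error at most $C2^{-l}$ and nonnegative rank at most $C\sum_{j=1}^l(l/j)^d$. This is the stated bound. ∎

### A.2 Proof of Theorem 2

An *$\varepsilon$-model* of a function $\psi$ on a cube $Q$ is a set $E$, given by a lift, such that
$$
\{(x,s):x\in Q,\ s\ge\psi(x)\}\ \subset\ E\ \subset\ \{(x,s):x\in Q,\ s\ge\psi(x)-\varepsilon\}.
$$

**Claim 5.** *Let $\psi$ be continuously differentiable on a closed cube $Q\subset\mathbb R^d$. If $S_\psi$ is within $\eta$ of a kernel of nonnegative rank $r$ on $Q\times Q$, then $\psi$ has a $2(r+d+2)\eta$-model of size $O(r+d)$.*

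*Proof.* Let $f(x)\cdot g(y)$ be the approximating factorization. After discarding zero terms, $g$ is bounded. Consider the affine functions
$$
L_y(x,t,w)=t-\psi(y)-\nabla\psi(y)\cdot(x-y)-w\cdot g(y),\qquad y\in Q .
$$
They form a bounded set whose span has dimension $\rho\le r+d+2$. Choose a basis $L_{y_1},\dots,L_{y_\rho}$ by Claim 1. Let $E$ consist of the pairs $(x,s)$ with $x\in Q$ for which there are $t\le s$ and $w\in\mathbb R^r_+$ with $|L_{y_i}(x,t,w)|\le\eta$ for all $i$.

The choice $t=\psi(x)$, $w=f(x)$ shows that $E$ contains the epigraph. Conversely, at any point of $E$, taking $y=x$ gives
$$
s-\psi(x)\ge L_x(x,t,w)\ge-2\rho\eta .\qquad∎
$$

**Claim 6.** *Let $K\subset\mathbb R^N$ be compact and convex. Suppose that a curve $\gamma:[0,1]\to\partial K$ satisfies $\frac12(\gamma(s)+\gamma(t))+c(s-t)^2\square\subset K$ for all $s,t$. Then $\mathrm{xc}_\varepsilon(K)=\Omega(\log(1/\varepsilon))$.*

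*Proof.* Let $P$ be an approximation with a lift of size $r$. Then $P'=P+\varepsilon\square$ satisfies $K\subset P'\subset K+2\varepsilon\square$. It has at most $2^{r+2N}$ facets, because distinct faces pull back to distinct faces of its lift.

Put $J=\lfloor\sqrt{c/(3\varepsilon)}\rfloor$. Using a supporting hyperplane, move each of the points $\gamma(i/J)$, $0\le i\le J$, by $3\varepsilon$ to a point outside $K+2\varepsilon\square$. The midpoint of any two moved points lies in $K$. Thus no facet inequality of $P'$ is violated by two of them, and $2^{r+2N}\ge J+1$. ∎

By strong convexity of $e^t$, Claim 6 applies to $\gamma(t)=(t,1,e^t)/4$. This proves the lower bound in Theorem 2. The upper bound takes three steps.

**Step 1: the fine scales.** Let $R=\lceil2\log(1/\varepsilon)\rceil$, $X=[-R,R]$ and $\varphi(t)=e^t-1-t$. The slack kernel of $e^x$ is $e^y\varphi(x-y)$.

The ratio $\varphi(t)/t^2=\int_0^1(1-s)e^{st}\,ds$ is increasing and lies in $[1/4,2]$ for $|t|\le2$. Hence $\varphi(x-y)$ satisfies Condition 1 with $h_0=1$, $\mu=1/4$ and $\Lambda=2$, which gives $B=9$ and $q=19$. As a function of $y$, it lies in $\operatorname{span}\{1,y,e^{-y}\}$. By Theorem 1, $D_0$ is within $C2^{-l}$ of a kernel of nonnegative rank at most $Cl$, where $C$ is absolute.

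**Step 2: the coarse scale.** The kernel $N=\varphi(x-y)-D_0$ vanishes when $|\lfloor x\rfloor-\lfloor y\rfloor|\le1$. For the other pairs there are two cases.

- If the pair is not $0$-close, then $|x-y|\ge1$. Thus $\varphi(x-y)\ge1/e$, while $D_0=1/8$.
- If the pair is $0$-close, then $|x-y|\ge17$. Thus $\varphi(x-y)\ge16$, while $D_0\le8$.

In both cases $\varphi(x-y)/2\le N\le\varphi(x-y)$.

Partition these pairs into $O(R)$ rectangles by fixing $i=\lfloor x\rfloor$ and the residue of $\lfloor y\rfloor$ modulo $19$. On each rectangle $N$ has rank at most $6$. Since $|\varphi'/\varphi|\le3$ outside $(-1,1)$, the kernel $N(x,y)/\varphi(i-y)$ takes values in $[e^{-3}/2,e^3]$. Claim 3 shows that $N$ has nonnegative rank $O(R)$.

Consequently $e^y\varphi(x-y)$ is within $Ce^R2^{-l}$ of a kernel of nonnegative rank $O(R+l)$. Take $l$ to be a sufficiently large multiple of $R$. Claim 5 gives an $\varepsilon$-model $E$ of $e^x$ on $X$, of size $O(\log(1/\varepsilon))$.

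**Step 3: the cone.** Define
$$
\Gamma=\operatorname{cone}\{(x,1,s):(x,s)\in E,\ s\le e^R\}+\mathbb R_+(-1,0,0)+\mathbb R_+(0,0,1).
$$
The two rays generate the face $z_2=0$ of $\mathcal C_{\exp}$. Every $z\in\Gamma$ therefore satisfies $z+(0,0,\varepsilon z_2)\in\mathcal C_{\exp}$.

Conversely, let $z\in\mathcal C_{\exp}\cap\square$, and put $x=z_1/z_2$ if $z_2>0$.

- If $z_2=0$ or $|x|\le R$, then $z\in\Gamma$.
- If $x<-R$, then $z+(0,0,z_2e^{-R})\in\Gamma$.
- If $x>R$, then $z_2\le e^{-x}$ and $0<z_1\le xe^{-x}\le Re^{-R}\le\varepsilon$. So $z$ is within $\varepsilon$ of $(0,0,z_3)\in\Gamma$.

It follows that $(\Gamma+\varepsilon\square)\cap\square$ contains $\mathcal C_{\exp}\cap\square$ and lies within $3\varepsilon$ of $\mathcal C_{\exp}$. By (4), the Hausdorff distance is at most $6\varepsilon$. Rescaling $\varepsilon$ proves the theorem. ∎

### A.3 Proof of Corollary 2.1

Scale $A$ and $b$ so that $Aw+b\in\square$ on $W$. Apply Theorem 2 or the Lorentz bound to each factor of $\mathcal C$, with accuracy $\varepsilon/2$, and add $(\varepsilon/2)\square$. This gives a polytope $P$ with a lift of size $O(\log(1/\varepsilon))$ such that $\mathcal C\cap\square\subset P\subset\mathcal C+\varepsilon\square$.

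Choose $\kappa>0$ with $Aw_0+b+\kappa\square\subset\mathcal C$. If $w\in W$ and $Aw+b\in P$, then $(\kappa w+\varepsilon w_0)/(\kappa+\varepsilon)$ is feasible for the original constraints and lies within $C\varepsilon$ of $w$. This proves the first assertion.

A point $z\in\square$ belongs to $\mathcal C_\alpha$ exactly when there are $s$ and $t$ with
$$
|z_3|\le s\le1,\qquad((1-\alpha)t,\,s,\,z_1)\in\mathcal C_{\exp},\qquad(-\alpha t,\,s,\,z_2)\in\mathcal C_{\exp}.
$$
Indeed, these constraints imply $z_1,z_2\ge0$ and $z_1^\alpha z_2^{1-\alpha}\ge s$. For the converse, take $s=z_1^\alpha z_2^{1-\alpha}$ and $t=s\log(z_1/z_2)$, or $s=t=0$ if $z_1z_2=0$.

The constraints force $-1/\alpha\le t\le1/(1-\alpha)$. Both cone constraints hold strictly at $z=(1,1,0)$, $s=1/2$, $t=0$. The first assertion now gives the upper bound. The lower bound follows from Claim 6 with $\gamma(t)=(1+t,\,1,\,(1+t)^\alpha)/4$. ∎

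### A.4 Proof of Theorem 3

Near each boundary point, in suitable affine coordinates, $K$ is the epigraph of an analytic function $\psi$ with positive definite Hessian. Such a change of coordinates alters $\varepsilon$ only by a constant factor. Claim 6, applied to the graph of $\psi$ over a short segment, gives the lower bound.

**Localization.** Let the boundary point be $(x_0,\psi(x_0))$, and choose $s_0>\psi(x_0)$ with $(x_0,s_0)\in\operatorname{int}K$. For every small cube $Q$ centered at $x_0$, we have $Q\times\{s_0\}\subset K$ and $\psi<s_0$ on $Q$.

Intersect an $\varepsilon$-model of $\psi$ on $Q$ with $\{s\le s_0\}$. The resulting polytope lies within $\varepsilon$ of $K$ and contains a neighborhood of the point in $\partial K$. If the cubes do not depend on $\varepsilon$, a fixed finite number of these polytopes cover $\partial K$. Their convex hull contains $K$ and lies within $C\varepsilon$ of it. It therefore suffices to construct models on one fixed cube about each $x_0$.

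**The analytic case.** Near $x_0$, the kernel $S_\psi$ satisfies the hypotheses of Theorem 1(2) with fixed $\mu,\Lambda,r_0,A$. Choose $h_0$ small. Take $Q$ of side $h_0/2$, and translate coordinates so that $Q\subset[0,h_0)^d$. Then $D_0=S_\psi$ on $Q\times Q$. Theorem 1(2) with $l=O(n)$, followed by Claim 5, gives the stated sizes.

Using Theorem 1(1) instead, an exponential polynomial has $\varepsilon$-models of size $O(n)$ on a fixed cube about any point where its Hessian is positive definite.

**The elementary case.** Let $G$ be as in Condition 2. The functions $(x,G)$ are local analytic coordinates, and $z_1-\psi(x)$ vanishes where $G=0$. By Hadamard's lemma, there are $\lambda\in\mathbb R^\nu$ and an analytic map $H$ such that
$$
z_1+\lambda\cdot G=\psi(x)+G\cdot H,\qquad H(x_0,z_0)=0 .
$$
Consider the exponential polynomial $\Phi=z_1+\lambda\cdot G+M\|G\|_2^2$. Its Hessian form at $(x_0,z_0)$ is
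$$
\nabla^2\psi(dx,dx)+2\,dG\cdot dH+2M\|dG\|_2^2 .
$$
On $\ker dG$, a nonzero vector has $dx\ne0$, so the form is positive there. Hence it is positive definite for a large $M>0$.

Choose $\kappa>0$ so small that all $2\nu$ functions $\Phi\pm\kappa G_i$ have positive definite Hessians at $(x_0,z_0)$. They have $\varepsilon$-models of size $O(n)$ on a common cube, which we shrink until $\|H\|_1\le\kappa$ on it. On this cube,
$$
\max_{i,\pm}\,(\Phi\pm\kappa G_i)=\psi(x)+G\cdot H+\kappa\|G\|+M\|G\|_2^2\ \ge\ \psi(x),
$$
with equality at $z=z(x)$.

Choose $Q$ so that $(x,z(x))$ stays in this cube for $x\in Q$. Intersect the $2\nu$ models, impose $x\in Q$, and project out $z$. The result is an $\varepsilon$-model of $\psi$ of size $O(n)$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Put $N=\lceil\varepsilon^{-1/2}\rceil$, and let $\mathcal W$ be the set of points $w\in N^{-1}\mathbb Z^{k-1}$ with $\|w\|=1$. Then $|\mathcal W|=O(N^{k-2})$. Let $V_w$ be the $k\times2$ matrix with columns $(1,0)$ and $(0,w)$, and set
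$$
K'=\operatorname{conv}\bigcup_{w\in\mathcal W}V_w(\mathbb S^2_+\cap\square)V_w^\top\ \subset\ \mathbb S^k_+ .
$$

Any $u$ with $\|u\|\le1$ can be written as $(s,tw)$ with $|s|,|t|\le1$ and $\|w\|=1$. Round the coordinates of $w$ to adjacent grid values, independently and without bias. This gives a random $w'\in\mathcal W$. For $u'=(s,tw')$, we have $\mathbb E[u'u'^\top]\in K'$ and $\|\mathbb E[u'u'^\top]-uu^\top\|\le N^{-2}\le\varepsilon$.

Every matrix in $\mathbb S^k_+\cap\square$ has trace at most $k$. It is therefore $k$ times a convex combination of such matrices $uu^\top$, and lies within $k\varepsilon$ of $kK'$.

Replace each copy of $\mathbb S^2_+\cap\square$ by an $\varepsilon$-approximation from Corollary 2.1. This gives a polytope $P'$ within Hausdorff distance $\varepsilon$ of $K'$, with a lift of size $O(N^{k-2}\log(1/\varepsilon))$. By (4), $(kP'+2k\varepsilon\square)\cap\square$ is within Hausdorff distance $6k\varepsilon$ of $\mathbb S^k_+\cap\square$. Rescaling $\varepsilon$ gives the upper bound.

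**From a lift to a factorization.** Let $P$ be an $\varepsilon$-approximation of $\mathbb S^k_+\cap\square$ with a lift of size $r$. The set $P+\varepsilon\square$ has a lift of size $r+k(k+1)$. It contains $uu^\top$ whenever $\|u\|\le1$, and its elements $Z$ satisfy $v^\top Zv+2k^2\varepsilon\ge0$ whenever $\|v\|\le1$.

By Farkas' lemma, on the lifted polyhedron this affine function is a nonnegative combination of $1$ and the slacks of the defining inequalities. Evaluating at a preimage of $uu^\top$ gives a nonnegative factorization of $(u\cdot v)^2+2k^2\varepsilon$ with $r+k(k+1)+1$ terms.

Choose the preimages and multipliers of least Euclidean norm. The factors are then semialgebraic, hence Borel. After discarding zero terms, they are bounded.

Put $m=k-2$, $L=k-1$ and $\eta=2k^2L^4\varepsilon$, and assume $\eta<1/e$. Substitute
$$
u=(x,y,1)/L,\qquad v=(-a,1,-b)/L,
$$
with $x,a\in[0,1]^m$, $y\in[0,L)$ and $b\in[-L,L)$. Multiplying by $L^4$ gives a nonnegative factorization of $(y-a\cdot x-b)^2+\eta$.

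We transfer it to the circle $\mathbb T=\mathbb R/2L\mathbb Z$. For each $e\in\{0,1\}$, make one copy of every term, supported on $y\in[eL,(e+1)L)$. In that copy, evaluate the factors at $y-eL$ and at the representative of $b-eL$ in $[-L,L)$. For $0\le t\le1$ we have $0\le a\cdot x+t\le L$. We thus obtain at most
$$
R=2\big(r+k(k+1)+1\big)
$$
pairs of bounded nonnegative Borel functions on $[0,1]^m\times\mathbb T$. The sum of their products equals $t^2+\eta$ whenever $b=y-a\cdot x-t$ in $\mathbb T$ with $0\le t\le1$. It is at most $10L^2$ everywhere.

Set
$$
\Delta=\sqrt{\eta\log(1/\eta)},\qquad\theta=\frac{\eta}{\Delta^2+\eta}.
$$
After division by $\Delta^2+\eta$, the factors $f_i,g_i$ satisfy
$$
\sum_if_i(x,y)\,g_i(a,\,y-a\cdot x-t)=\begin{cases}1,&t=\Delta,\\ \theta,&t=0,\end{cases} \tag{6}
$$
and
$$
\sum_if_i(x,y)\,g_i(a,b)\le10L^2/\Delta^2\quad\text{for all arguments}. \tag{7}
$$

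**A random term.** Draw $x,a\in[0,1]^m$ and $y\in\mathbb T$ independently and uniformly, and put $b=y-a\cdot x-\Delta$. Then $x,a,b$ are also independent and uniform. Write $\sigma=(x,y)$ and $\tau=(a,b)$. By (6), we may draw an index $\Pi$ with
$$
\mathbb P(\Pi=i\mid\sigma,\tau)=f_i(\sigma)g_i(\tau).
$$
Let $\pi_i$ be the probability of $\Pi=i$, and let $\pi_i(\sigma)$ and $\pi_i(\tau)$ be its conditional probabilities given $\sigma$ and given $\tau$. We bound the following sum of conditional mutual informations from both sides:
$$
\mathcal I=I(\Pi;\sigma\mid\tau)+I(\Pi;\tau\mid\sigma).
$$

**Claim 7.** *For $F,G\in L^2([0,1]\times\mathbb T)$, with the uniform probability measure, let $\mathcal A_t(F,G)=\mathbb E\,F(x,y)G(a,y-ax-t)$. Then*
$$
|\mathcal A_\Delta(F,G)-\mathcal A_0(F,G)|\le4\sqrt\Delta\,\|F\|_2\|G\|_2 .
$$

*Proof.* Expand in Fourier series on $\mathbb T$, with frequencies $\xi\in(2L)^{-1}\mathbb Z$:
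$$
\mathcal A_t(F,G)=\sum_\xi e^{2\pi\mathrm i\xi t}\int_0^1\!\!\int_0^1F_\xi(x)\,G_{-\xi}(a)\,e^{2\pi\mathrm i\xi ax}\,dx\,da .
$$
The term $\xi=0$ cancels in the difference. For $\xi\ne0$, Plancherel's theorem on $\mathbb R$ bounds the double integral by $|\xi|^{-1/2}\|F_\xi\|_2\|G_{-\xi}\|_2$. Also $|e^{2\pi\mathrm i\xi\Delta}-1|\le2\sqrt{\pi|\xi|\Delta}$. Summing by Cauchy–Schwarz proves the claim. ∎

**Claim 8.** *For bounded nonnegative Borel factors on $[0,1]\times\mathbb T$ that satisfy (6) with scalar $x$ and $a$,*
$$
\mathcal I\ge(1-\theta)\log(1/\Delta)-18 .
$$

*Proof.* Put $\bar f_i(\tau)=\mathbb E[f_i(\sigma)\mid\tau]$ and $\bar g_i(\sigma)=\mathbb E[g_i(\tau)\mid\sigma]$. Then $\pi_i(\sigma)=f_i(\sigma)\bar g_i(\sigma)$ and $\pi_i(\tau)=\bar f_i(\tau)g_i(\tau)$. Where these probabilities are positive, define
$$
U_i(\sigma)=f_i(\sigma)/\bar g_i(\sigma),\qquad V_i(\tau)=g_i(\tau)/\bar f_i(\tau).
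$$
The variable $W=U_\Pi(\sigma)V_\Pi(\tau)$ is defined almost surely, and $\mathcal I=\mathbb E\log W$.

Fix $w>0$. For $j\in\mathbb Z$ let
$$
F_{ij}=f_i\,\mathbf 1\{2^j\le U_i<2^{j+1}\},\qquad G_{ij}=g_i\,\mathbf 1\{V_i\le w2^{-j}\},
$$
where an indicator is zero if its ratio is undefined. Since $f_i^2=U_i\,\pi_i(\sigma)$ and $g_i^2=V_i\,\pi_i(\tau)$ on these sets,
$$
\sum_j2^{-j}\|F_{ij}\|_2^2\le2\pi_i,\qquad\sum_j2^j\|G_{ij}\|_2^2\le2w\pi_i .
$$
Cauchy–Schwarz gives $\sum_{i,j}\|F_{ij}\|_2\|G_{ij}\|_2\le2\sqrt w$.

For each $i$ the functions $F_{ij}$ have disjoint supports, so (6) gives $\sum_{i,j}\mathcal A_0(F_{ij},G_{ij})\le\theta$. By Claim 7,
$$
\mathbb P(W\le w)\le\sum_{i,j}\mathcal A_\Delta(F_{ij},G_{ij})\le\theta+8\sqrt{\Delta w}. \tag{8}
$$

For small values of $W$, note that $\bar f_\Pi(\tau)/f_\Pi(\sigma)$ and $\bar g_\Pi(\sigma)/g_\Pi(\tau)$ each have expectation at most $1$. Their product is $1/W$. Hence $\mathbb EW^{-1/2}\le1$, and $\mathbb P(\log W<-s)\le e^{-s/2}$. Combining this with (8),
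$$
\mathbb E\log W\ge\int_0^{\log(1/\Delta)}\big(1-\theta-8\sqrt\Delta\,e^{s/2}\big)\,ds-2\ge(1-\theta)\log(1/\Delta)-18 .\qquad∎
$$

**Claim 9.** *For general $m$, $\mathcal I\ge m(\log(1/\Delta)-19)$.*

*Proof.* The chain rule gives
$$
\mathcal I=\sum_{j=1}^m\Big[I(\Pi;x_j\mid x_{<j},a,b)+I(\Pi;a_j\mid a_{>j},x,y)\Big].
$$
Fix $j$ and set
$$
\omega=(x_{<j},a_{>j}),\qquad y'=y-a_{>j}\cdot x_{>j},\qquad b'=b+a_{<j}\cdot x_{<j}.
$$
Then $b'=y'-a_jx_j-\Delta$. The variable $x_j$ is independent of $(x_{<j},a,b)$, and that tuple determines $(\omega,a_j,b')$. Therefore
$$
I(\Pi;x_j\mid x_{<j},a,b)=I(x_j;\Pi,x_{<j},a,b)\ge I(x_j;\Pi,\omega,a_j,b')=I(\Pi;x_j\mid\omega,a_j,b').
$$
In the same way, $I(\Pi;a_j\mid a_{>j},x,y)\ge I(\Pi;a_j\mid\omega,x_j,y')$.

Given $\omega$, the variables $x_j,a_j,y',x_{>j},a_{<j}$ are independent and uniform. The conditional probability of $\Pi=i$ given $(\omega,x_j,a_j,y')$ is thus $\tilde f_i(x_j,y')\,\tilde g_i(a_j,b')$, where
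$$
\tilde f_i=\int f_i(x,\ y'+a_{>j}\cdot x_{>j})\,dx_{>j},\qquad\tilde g_i=\int g_i(a,\ b'-a_{<j}\cdot x_{<j})\,da_{<j}.
$$
Averaging (6) over $x_{>j}$ and $a_{<j}$ shows that these factors satisfy its scalar version for every $\omega$. By Claim 8, the $j$-th bracket is at least $(1-\theta)\log(1/\Delta)-18$. Finally, $\theta\log(1/\Delta)\le1$ by the choice of $\Delta$. ∎

**Claim 10.** $\mathcal I\le\min\{2\log R,\ \log R+\log(10L^2/\Delta^2)\}$.

*Proof.* Each of the two terms of $\mathcal I$ is at most the entropy of $\Pi$, which gives the first bound. For the second, write
$$
\mathcal I-I(\Pi;\sigma,\tau)=\mathbb E\log\frac{f_\Pi(\sigma)\,g_\Pi(\tau)\,\pi_\Pi}{\pi_\Pi(\sigma)\,\pi_\Pi(\tau)} .
$$
The logarithm is a function of $(\Pi,\sigma)$ plus a function of $(\Pi,\tau)$. Both are integrable, because $\Pi$ has finite range and the factors are bounded above.

The expectation is therefore unchanged if we resample $\sigma$ and $\tau$ independently given $\Pi$. The resampled triple has density $\pi_i(\sigma)\pi_i(\tau)/\pi_i$ with respect to counting measure in $i$ and the uniform product measure in $(\sigma,\tau)$. By Jensen's inequality and (7), the expectation is at most
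$$
\log\sum_i\iint f_i(\sigma)g_i(\tau)\,d\sigma\,d\tau\le\log(10L^2/\Delta^2).
$$
Since $I(\Pi;\sigma,\tau)\le\log R$, the claim follows. ∎

Claims 9 and 10 give
$$
2\big(r+k(k+1)+1\big)\ \ge\ \max\Big\{e^{-19m/2}\Delta^{-m/2},\ \ \frac{e^{-19m}}{10L^2}\,\Delta^{-(m-2)}\Big\}. \tag{9}
$$
For fixed $k$, we have $m=k-2$ and $\Delta^2=\Theta(\varepsilon\log(1/\varepsilon))$, which proves the lower bound. For $\varepsilon=k^{-7}$, we have $\eta\le2/k$ and $\Delta^2=O(k^{-1}\log k)$, which proves Remark 1. ∎

## B Prior Arts

### B.1 Folding in Networks and Linear Programs

The sawtooth approximation used by Xie et al. (2020) goes back to Telgarsky (2016) and Yarotsky (2017). Its polyhedral counterparts are the lifts of Ben-Tal and Nemirovski (2001) and the reflection relations of Kaibel and Pashkovich (2011). The identity for $(x-y)^2$ in Section 2.1 is the mechanism behind the factorization of Hrubeš (2012).

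ReLU networks approximate analytic functions rapidly (E and Wang, 2018; Lai et al., 2026), but the usual encoding of such a network needs binary variables. Input convex networks, which are special MCNs, do have linear programming descriptions (Amos et al., 2017; Liu et al., 2026).

Sharing variables among well-separated boundary pieces appears in Shitov (2014) and Kwan et al. (2022). The capped kernels let us do this at every scale, with costs that add across scales. The choice of finitely many constraints in Claim 5 follows the maximum-volume argument of Rothvoß (2013). Claim 6 is the standard face-counting argument, and the localization in Theorem 3 follows Helton and Nie (2009). For semialgebraic bodies, the logarithmic upper bound already follows from Scheiderer (2025) and the Lorentz bound. For rational $\alpha$, so does the bound for $\mathcal C_\alpha$, through its classical second-order representation.

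### B.2 Lower Bounds for Lifts

Obstructions to exact lifts of semidefinite cones were found by Fawzi (2019), Averkov (2019) and Saunderson (2020). Those arguments use exact zeros of the slack kernel, which approximation destroys.

Information-theoretic bounds for lifts were developed by Braverman and Moitra (2013) and Braun and Pokutta (2016). The conditioning in Claim 9 is the direct-sum device of Braverman and Rao (2014). Claim 10 adapts the resampling argument of Kaced et al. (2018) to weighted factorizations. Claim 7 is a form of the classical half-derivative smoothing of the planar Radon transform, which also underlies the incidence bounds of Cohen et al. (2025). Claim 8 is the new step that connects these tools, by converting that smoothing into an information bound.
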